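\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Cong}{\mathrm{Cong}}
\newcommand{\Flow}{\mathrm{Flow}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Move}{\mathrm{Move}}

\begin{document}

\title{Bandwidth-aware VM allocation in tree networks:\\ one contraction and one reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud provider that promises bandwidth between virtual machines (VMs) must choose their servers so that no link is overloaded. For a tree network with $n$ nodes and servers at its leaves, Dutta, Kapralov, Post and Shinde showed that a minimum congestion allocation of $k$ VMs can be found with $O(3^kn)$ operations. They also showed that the problem is hard to approximate for weighted path requests and for unweighted tree requests. We give simpler proofs of these results, with no loss in the bounds.

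Earlier proofs of the $O(3^kn)$ bound first rebuild the network as a binary tree and then solve subproblems on its subtrees. We instead state the problem in a form that is preserved when a leaf is contracted into its parent. The algorithm repeats this contraction, and one identity proves it correct. For uniform clique requests it takes $O(k^2n)$ operations. We then derive both hardness theorems from a single reduction, on networks of height two. For paths with bandwidths $1$ and $\theta>6$, every approximation factor below $\theta/6$ is $\NP$-hard. For unweighted trees, the factor $\ell^{1-\epsilon}$ is $\NP$-hard for each fixed $\epsilon\in(0,1)$, where $\ell$ is the number of servers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Tenants of an Infrastructure-as-a-Service provider rent VMs that need to talk to each other. The tiers of a web service pass queries along a chain, while the workers of an analytics job exchange data all-to-all. Such needs can be written as a request graph, with a node for each VM and a bandwidth on each edge. Once the provider has chosen a server for every VM, each edge of the request uses bandwidth along a route in the physical network. The provider wants to minimize the congestion, which is the largest ratio of load to capacity over all links.

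Dutta, Kapralov, Post and Shinde~\cite{DKPS} studied this problem on tree networks, the case that arises when a data center routes along a spanning tree. Their central result is that a request with $k$ VMs can be embedded optimally in a tree with $n$ nodes in time $O(3^kn)$. They complement it with two hardness theorems, which apply even to very simple requests. In this paper we reprove the algorithmic result and both hardness theorems. The only external fact we use is the strong $\NP$-completeness of 3-partition.

\subsection{Our Contributions}

Our main contribution is a proof of the $O(3^kn)$ bound for arbitrary requests in tree networks that consists of one local step (Lemma~\ref{lem:contract} and Theorem~\ref{thm:main}). The proof in~\cite{DKPS} builds a binary tree with auxiliary links of infinite capacity, shows that congestion is preserved, bounds the size of the new tree, and then justifies a recurrence for partial embeddings into subtrees. We need none of these steps. We let every node hold any set of VMs, at a price listed in a table. Contracting a leaf into its parent then gives a smaller instance of the same problem with the same optimum. The proof compares complete solutions in two trees that differ by one link, so it needs no normal form and no notion of a partial embedding. The $O(k^2n)$ bound for uniform cliques follows from the same step (Corollary~\ref{cor:clique}).

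We also replace the two reductions of~\cite{DKPS} by one (Lemma~\ref{lem:gap}). The gadgets, heavy paths and stars, are theirs. What we add is a common layout in which one network and one counting argument serve both, and in which the server links need no analysis. This gives the threshold $\theta/6$ for paths with bandwidth ratio $\theta>6$ (Theorem~\ref{thm:path}), and the threshold $\ell^{1-\epsilon}$ for unweighted trees on $\ell$ servers and fixed $\epsilon\in(0,1)$ (Theorem~\ref{thm:tree}).

\subsection{Outline of the paper}

Section~\ref{sec:related} describes the earlier proofs and the ideas we borrow, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hardness} contains the reduction and Section~\ref{sec:algo} the algorithm. These two sections can be read in either order. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Requests with pairwise bandwidth guarantees are the model of the SecondNet architecture of Guo et al.~\cite{Guo}, and uniform virtual clusters were proposed by Ballani et al.~\cite{Ballani}. Bansal et al.~\cite{Bansal} gave approximation algorithms for congestion when the request is a shallow tree or a complete graph.

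Apart from~\cite{DKPS}, the closest algorithmic work is by Figiel et al.~\cite{Figiel}. They obtain time $O(3^k(n+k^2))$ for a minimum cost version of the problem on trees. Their proof has three stages: server capacity is moved to new leaves, the tree is made binary, and a recurrence on subtrees is verified by induction. Benhamiche et al.~\cite{Ben} reuse this decomposition for special requests with uniform demands. As in~\cite{DKPS,Figiel}, our factor $3^k$ comes from trying every split of every set of VMs. Absorbing the children of a node one at a time is a folklore device for trees. Proving a dynamic program correct by showing that each elimination preserves the optimum is the method of nonserial dynamic programming and bucket elimination~\cite{BB,Dechter}. Our part is a formulation of the embedding problem to which this method applies directly.

Representing each number of a 3-partition instance by a graph that is costly to split is also an established idea. Andreev and R\"acke~\cite{AR} used it for balanced partitioning. Feldmann~\cite{Feldmann} turned it into a general scheme for that problem, which covers chains of enlarged stars among other gadgets. Dutta et al.\ trace their reduction for trees to work on quadratic assignment~\cite{HLS}. Pankratov, Aksenov and Schmid~\cite{PAS} give short reductions from bin packing for path requests and for requests of depth two. These use edges of bandwidth zero, so they do not directly give a bound in terms of $\theta$ or a bound for unweighted requests.

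\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{DKPS}. The \emph{network} $N$ is a tree with $n$ nodes whose root $g$ is the gateway. Each link $e$ has a capacity $c_e>0$. The servers are the leaves other than $g$. They form a set $L$ of size $\ell$.

The \emph{request} is an undirected graph on $V\cup\{g\}$, where $V$ is a set of $k$ VMs. Each of its edges $xy$ has a bandwidth $f_{xy}\ge 0$. For $A\subseteq V$, let $\Flow(A)$ be the total bandwidth of the request edges with exactly one end in $A$, including the edges from $A$ to $g$.

A \emph{placement} is any map $\pi$ from $V$ to the nodes of $N$, extended by $\pi(g)=g$. It routes each request edge $xy$ along the path from $\pi(x)$ to $\pi(y)$. The \emph{load} of a link $e$ is the total bandwidth routed through it, and $\Cong(\pi,e)$ is this load divided by $c_e$. An \emph{embedding} is a placement that sends the VMs to distinct servers. The \emph{embedding problem} asks for an embedding that minimizes the congestion $\max_e\Cong(\pi,e)$.

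The decision version asks whether congestion at most $1$ is possible, that is, whether all guarantees can be met. For rational data it lies in $\NP$, because the loads of a given embedding can be computed in polynomial time. In Section~\ref{sec:algo}, as in~\cite{DKPS}, an operation on numbers or on $k$-bit table indices counts as one step.

\section{Hardness results}\label{sec:hardness}

We start from 3-partition, in the following form.

\begin{theorem}[\cite{GJ}]\label{thm:3p}
Let $B,s_1,\dots,s_{3m}$ be positive integers written in unary, with $B/4<s_j<B/2$ and $\sum_j s_j=mB$. It is $\NP$-complete to decide whether the $s_j$ can be divided into $m$ groups, each of sum at most $B$.
\end{theorem}

Call such a division a \emph{packing}. The hypotheses force every group of a packing to be a triple of sum $B$. Given an instance and an integer $M\ge2$, we build two requests on $k=mMB$ VMs and a network for them.

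\paragraph{Requests.} Write down the list $g,v_1,\dots,v_k$ and cut the VMs into consecutive \emph{blocks} of sizes $Ms_1,\dots,Ms_{3m}$. The first VM of a block is its \emph{head}. Join each head to its predecessor in the list with bandwidth $1$. Join every other VM
\begin{itemize}
\item to its predecessor with bandwidth $\theta$, in the \emph{path request};
\item to the head of its block with bandwidth $1$, in the \emph{tree request}.
\end{itemize}
The first request is a path. The second is an unweighted tree, since each VM has exactly one edge to an earlier entry of the list. In both, at most two edges leave a block, and they have bandwidth $1$.

\paragraph{Network.} The gateway has $m$ children, called \emph{racks}, attached by \emph{uplinks} of capacity $6$. Each rack has $MB$ servers as children, so $\ell=k$. The capacity of each server link is the total bandwidth of the request, so these links never have congestion above $1$.

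\begin{lemma}\label{lem:gap}
If there is a packing, both requests have embeddings of congestion at most $1$. If there is none, every embedding has congestion at least $\theta/6$ for the path request and at least $M/6$ for the tree request.
\end{lemma}

\begin{proof}
Given a packing, put the three blocks of each group in one rack. Each uplink then has load at most $3\cdot2=6$.

Suppose there is no packing, and take any embedding. Group the numbers $s_j$ by the rack that holds the head of block $j$. Some group has sum at least $B+1$. Its blocks contain at least $MB+M$ VMs, and its rack has only $MB$ servers. So \emph{at least $M$ VMs lie outside this rack while their heads lie inside}. In the tree request, each of them sends one unit through the uplink of the rack. In the path request, any one of them is connected to its head by edges of bandwidth $\theta$, and one of these edges uses the uplink.
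\end{proof}

\subsection{Weighted topologies}

\begin{theorem}\label{thm:path}
Let $\theta>6$ be rational. For path requests with bandwidths $1$ and $\theta$, and tree networks of height two, the embedding problem is $\NP$-complete, and approximating it within any factor smaller than $\theta/6$ is $\NP$-hard.
\end{theorem}

\begin{proof}
Use the path request with $M=2$. By Lemma~\ref{lem:gap}, distinguishing an optimum of at most $1$ from an optimum of at least $\theta/6>1$ decides 3-partition.
\end{proof}

The ratio $\theta$ need not be a constant. It may grow with the instance, as long as it can be written down in polynomial time.

\subsection{Unweighted topologies}

\begin{theorem}\label{thm:tree}
Fix $\epsilon\in(0,1)$. For unweighted tree requests, and tree networks of height two with $\ell$ servers, the embedding problem is $\NP$-complete, and approximating it within a factor of $\ell^{1-\epsilon}$ is $\NP$-hard. This holds even when $k=\ell$.
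\end{theorem}

\begin{proof}
Use the tree request with $M=(6mB)^{\lceil1/\epsilon\rceil}$, which has polynomial size. Since $\ell=mBM$ and $\ell^{\epsilon}>M^{\epsilon}\ge6mB$, we have $1\le\ell^{1-\epsilon}<M/6$. By Lemma~\ref{lem:gap}, distinguishing an optimum of at most $1$ from an optimum greater than $\ell^{1-\epsilon}$ decides 3-partition.
\end{proof}

\section{Algorithm}\label{sec:algo}

We now turn to arbitrary requests and prove the $O(3^kn)$ bound.

\subsection{Contraction of a leaf}

Give every node $u$ a table of prices $h_u(S)\in[0,\infty]$, one for each $S\subseteq V$. Write $\pi_u$ for the set of VMs that a placement $\pi$ puts at the node $u$ itself, and define
\[
\Cost(\pi)=\max\Bigl\{\max_{u}h_u(\pi_u),\ \max_{e}\Cong(\pi,e)\Bigr\}.
\]
The embedding problem is the case
\begin{equation}\label{eq:init}
h_u(S)=\begin{cases}0&\text{if $S=\emptyset$, or if $u\in L$ and $|S|=1$,}\\ \infty&\text{otherwise,}\end{cases}
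\end{equation}
because then the cost of an embedding is its congestion, and every other placement costs $\infty$.

Let $u\ne g$ be a leaf, joined to its parent $p$ by the link $e$. To \emph{contract} $u$, delete $u$ and $e$, and replace $h_p$ by
\begin{equation}\label{eq:contract}
h'_p(S)=\min_{A\subseteq S}\ \max\bigl\{h_p(S\setminus A),\ h_u(A),\ \Flow(A)/c_e\bigr\}.
\end{equation}

\begin{lemma}\label{lem:contract}
Contraction preserves the minimum cost. An optimal placement $\pi$ in the smaller tree becomes optimal in the original tree when we move from $p$ to $u$ a set $A$ that attains the minimum in~\eqref{eq:contract} for $S=\pi_p$.
\end{lemma}

\begin{proof}
Every placement in the original tree is obtained from a placement $\pi$ in the smaller tree by moving some set $A\subseteq\pi_p$ from $p$ to $u$. Call the result $\pi^A$. The move adds $e$ to the routes of the request edges with exactly one end in $A$, and makes no other change to any route. So $\Cost(\pi^A)$ has the same terms as $\Cost(\pi)$, except that $h'_p(\pi_p)$ is replaced by the three terms $h_p(\pi_p\setminus A)$, $h_u(A)$ and $\Flow(A)/c_e$. By~\eqref{eq:contract},
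\[
\Cost(\pi)=\min_{A\subseteq\pi_p}\Cost(\pi^A),
\]
and any minimizer in~\eqref{eq:contract} attains this minimum. Now minimize over $\pi$.
\end{proof}

\subsection{Minimum congestion of embedding requests in a tree}

Algorithm~\ref{alg:main} contracts the network to its gateway and then undoes the contractions.

\begin{algorithm}[ht]
\caption{Minimum congestion by contraction}\label{alg:main}
\begin{algorithmic}[1]
\STATE Tabulate $\Flow$, and initialize the tables $h_u$ by~\eqref{eq:init}
\FORALL{nodes $u\neq g$, children before parents}
  \STATE Contract $u$, storing for each $S$ a minimizer of~\eqref{eq:contract} as $\Move[u,S]$
\ENDFOR
\STATE $\pi_g\gets V$
\FORALL{nodes $u\ne g$ in the reverse order, with $p$ the parent of $u$}
  \STATE $\pi_u\gets\Move[u,\pi_p]$, and then $\pi_p\gets\pi_p\setminus\pi_u$
\ENDFOR
\RETURN $\pi$ if $h_g(V)<\infty$, and ``no embedding'' otherwise
\end{algorithmic}
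\end{algorithm}

\begin{theorem}\label{thm:main}
For any request with $k$ VMs and any tree network with $n$ nodes, Algorithm~\ref{alg:main} finds an embedding of minimum congestion, or reports that no embedding exists, in $O(3^kn)$ steps.
\end{theorem}

\begin{proof}
When only $g$ remains there is just one placement, so it is optimal, and its cost is $h_g(V)$. By Lemma~\ref{lem:contract}, undoing the contractions keeps the placement optimal and keeps its cost. By~\eqref{eq:init}, the result is a minimum congestion embedding if this cost is finite, and otherwise no embedding exists.

Each of the $n-1$ contractions does constant work for each pair $A\subseteq S\subseteq V$. There are $3^k$ pairs, since each VM lies in one of $A$, $S\setminus A$ and $V\setminus S$. Tabulating $\Flow$ takes $O(k^22^k)=O(3^k)$ steps, and the remaining work takes $O(2^kn)$.
\end{proof}

\subsection{Other Objective Functions and Request Models}

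Dutta et al.\ model a virtual cluster as a clique on the VMs with one common bandwidth. The same algorithm gives their bound for this case.

\begin{corollary}\label{cor:clique}
If the request is a clique on $k\le\ell$ VMs with the same bandwidth $b$ on every edge, a minimum congestion embedding in a tree network with $n$ nodes can be found in $O(k^2n)$ steps.
\end{corollary}

\begin{proof}
Both $\Flow(A)=b|A|(k-|A|)$ and the initial tables depend only on the size of their argument, and~\eqref{eq:contract} preserves this property. We may therefore run Algorithm~\ref{alg:main} on sizes in place of sets. A contraction then examines the $O(k^2)$ pairs $0\le|A|\le|S|\le k$. The output specifies which $k$ servers are used, and by symmetry the VMs may be assigned to them in any order.
\end{proof}

Lemma~\ref{lem:contract} assumes nothing about the tables. To let a server $u$ run up to $n_u$ VMs, for example, set $h_u(S)=0$ whenever $|S|\le n_u$. Its proof also stays valid if the terms of the cost are added instead of maximized, and if each link contributes any given function of its load, provided we make the same changes in~\eqref{eq:contract}. Take this function to be linear up to the capacity and infinite beyond it. We then get the $O(3^kn)$ bound for the minimum cost objective of~\cite{Figiel}, in our setting of undirected requests with scalar bandwidths.

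\section{Conclusion and Future Work}\label{sec:conclusion}

The results of~\cite{DKPS} on tree networks follow from two observations. A leaf and its link can be absorbed into the price table of the parent, which gives the algorithms. Without a packing, some rack separates many VMs from their heads, which gives both hardness theorems. We have not tried to improve the bounds. The running time is dominated by the $n-1$ evaluations of~\eqref{eq:contract}, so it would be useful to find further classes of requests for which, as for uniform cliques, the tables keep a short description under contraction.

\end{document}
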